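# Sharp Coarse-Work Thresholds for Multilevel Bregman Proximal Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Bregman proximal gradient descent (ML-BPGD) precedes a fine step of size $\tau$ by $m$ coarse steps of size $\tau_H$, and accepts the correction only if it does not increase the objective. We ask how large the coarse load $m\tau_H/\tau$ may be. For convex problems on the nonnegative orthant there is a finite threshold. Below it, the function values converge to the minimum at the rate $O(1/k)$. Above it, the method can converge to a non-optimal point from an open set of starting points, even for Poisson deconvolution with an exact coarse model. For $d$-linear interpolation the threshold is exactly $1/(2^d-2^{-d})$ for the negative entropy and $1/(2^d-(3/2)^d)$ for the log-barrier. For V-cycles we determine the admissible load up to a factor independent of the number of levels. We also prove that two simple safeguards restore convergence for any fixed number of coarse steps.

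**Contents.** 1. Introduction · 2. Bregman proximal gradient descent on the orthant · 3. Multilevel BPGD below the threshold · 4. Jamming in image reconstruction · 5. Conclusion · Appendix A. The constants of the transfer operators

## 1. Introduction

We study the problem
$$f^{\min}=\min_{x\in\mathbb R^n_+}f(x),\tag{1.1}$$
where $f$ is convex and smooth relative to the negative entropy or the log-barrier. This class contains the Kullback–Leibler data terms of deconvolution and tomography. The function values of Bregman proximal gradient descent (BPGD) converge to $f^{\min}$ from every positive starting point [2].

Elshiaty and Petra [6] introduced a multilevel version, ML-BPGD. Before a fine step of size $\tau$, it takes $m$ steps of size $\tau_H$ on a coarse model and interpolates the result. Coarse steps are cheap, and a line search prevents them from increasing $f$. The number $m$ therefore looks like a parameter that affects only the running time. We ask:

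> *How much coarse work can be done per fine step before the method converges to a wrong image?*

Two pixels show why there is a limit. Suppose they share one coarse variable and their partial derivatives satisfy $g_1<0<g_1+g_2$. The first pixel should grow, but the coarse level sees only $g_1+g_2$ and lowers both. Its feasibility bound is set by the smaller pixel.

Put $c=m\tau_H/\tau$ and let $x_1\ll x_2$. With the entropy, one cycle lowers $\ln x_1$ by $\tau(g_1+c(g_1+g_2))$ and $\ln x_2$ by about $\tau g_2$. If $c>1$ and $|g_1|$ is small, the first pixel remains the smaller one and is driven to zero. We call convergence to such a non-optimal point *jamming*.

We determine the largest safe load $c$ for the standard prolongations, normalized to have maximal row sum one.

| Prolongation | Negative entropy | Log-barrier |
|---|---|---|
| aggregation of $\sigma$ nodes | $1/(\sigma-1)$ | $4/(\sigma-1)$ |
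| linear interpolation | $2/3$ | $2$ |
| bilinear interpolation | $4/15$ | $4/7$ |
| $d$-linear interpolation | $1/(2^d-2^{-d})$ | $1/(2^d-(3/2)^d)$ |

These values are small. With bilinear interpolation, an exact coarse model and the usual step sizes, a single coarse step per cycle can already jam Poisson deconvolution.

### Related work

ML-BPGD combines Nash's coherent coarse models [14] with the coarse bounds of Gelman and Mandel [8], see also [9]. In Euclidean geometry the rate $O(1/k)$ follows from sufficient descent and bounded sublevel sets, so it survives every correction that does not increase $f$. A multigrid proximal gradient method with this rate is analyzed in [1].

In Bregman geometry, [6] proves a linear rate under a Polyak–Łojasiewicz (PL) condition. The analysis of the sparse training method in [11] uses a condition of the same type. The condition in [6] excludes every point at which jamming could occur (Remark 2.3). Riemannian multilevel methods were developed in [13, 7], and [7] proves convergence by a Zoutendijk argument. Such arguments control the Riemannian gradient, which in our geometries also vanishes at non-optimal boundary points.

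Chen, Li and So [4] call these points *spurious* and show that single-level BPGD can stay near them for any prescribed finite time. On a convex problem it eventually leaves. We show that coarse corrections can make these points attract open sets, and we find the load at which this begins.

The conflict between non-diagonal scaling and bound constraints is familiar from projected Newton methods [3]. Affine scaling offers another analogy: it converges for step fractions up to $2/3$ [17] and can fail for fractions near one [12].

### Contribution and organization

Section 2 fixes the assumptions. Section 3 proves convergence below a threshold defined for every nonnegative prolongation, first for two levels (Theorem 3.5) and then for V-cycles (Theorem 3.6). No PL condition, uniqueness or strict complementarity is assumed. We then show that the Bregman distance test of [6], proposed there to avoid redundant work, forces the asymptotic load to be zero and so guarantees convergence.

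Section 4 proves that the thresholds in the table are sharp (Theorem 4.1) and that jamming occurs for an open set of Kullback–Leibler data. It also gives a V-cycle example that starts from the constant image.

### Notation

We write $[n]=\{1,\dots,n\}$, $\mathbb 1$ for the vector of ones and $\odot$ for the entrywise product. Inequalities and scalar functions act entrywise. We put $[a]_+=\max(a,0)$, and a maximum over the empty set is zero. The largest column sum of $A\ge0$ is $\|A\|_1$. The letters $i,t,u$ index fine nodes and $j$ indexes coarse nodes.

## 2. Bregman proximal gradient descent on the orthant

We index the two reference functions by the exponent $p$ in $\nabla^2\varphi(x)=\operatorname{Diag}(x^{-p})$:
$$\varphi(x)=\sum_t(x_t\ln x_t-x_t)\quad(p=1),\qquad \varphi(x)=-\sum_t\ln x_t\quad(p=2).$$
The Bregman divergence is $D_\varphi(x,x')=\varphi(x)-\varphi(x')-\langle\nabla\varphi(x'),x-x'\rangle$. The dual variable $y(x)=-\nabla\varphi(x)$ equals $-\ln x$ for $p=1$ and $1/x$ for $p=2$. A BPGD step of size $\tau$ is the map $x\mapsto x^+$ with
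$$y(x^+)=y(x)+\tau\nabla f(x).\tag{2.1}$$

**Assumption A.**

1. The function $f:\mathbb R^n_+\to(-\infty,\infty]$ is convex. On $\mathbb R^n_{++}$ it is differentiable with $D_f\le LD_\varphi$, and $0<\tau\le1/L$.
2. The starting point $x^0>0$ lies in a compact sublevel set $K=\{f\le\beta\}$, and $f$ is $C^1$ on a neighborhood of $K$ in $\mathbb R^n_+$.

The step (2.1) is then well defined. Indeed, if $p=2$ and $1+\tau x_t\partial_tf(x)\le0$, relative smoothness would give $f(x+\theta e_t)\le f(x)-\tau^{-1}\ln(1+\theta/x_t)\to-\infty$.

**Remark 2.1.** Let $A\ge0$ have no zero row or column, and let $b>0$. By [2, Lemmas 7 and 8], $\mathrm{KL}(b,Ax)$ satisfies part 1 with $p=2$ and $L=\|b\|_1$, and $\mathrm{KL}(Ax,b)$ satisfies it with $p=1$ and $L=\|A\|_1$. Part 2 holds for all sublevel sets in the first case and for $\beta<\min_rb_r$ in the second, because then $Ax>0$ on $K$.

### 2.1. Descent and spurious points

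**Lemma 2.2 (Sufficient descent).** *There is $\kappa>0$ such that every positive $x\in K$ satisfies*
$$f(x)-f(x^+)\ge\tau^{-1}D_\varphi(x,x^+)\ge\kappa\sum_tx_t^p\,\partial_tf(x)^2.$$

*Proof.* The first inequality is the standard descent property [15]. With $a=\tau\nabla f(x)$, the summands of $D_\varphi(x,x^+)$ are $x_t(e^{-a_t}-1+a_t)$ for $p=1$ and $x_ta_t-\ln(1+x_ta_t)$ for $p=2$. The second inequality follows since $x$ and $a$ are bounded on $K$. ∎

A point $x\in K$ with $x\odot\nabla f(x)=0$ minimizes $f$ on the smallest face of the orthant containing it. It solves (1.1) if and only if $\nabla f(x)\ge0$. Otherwise it is *spurious* [4].

**Remark 2.3.** The PL assumption of [6] implies $D_\varphi(x,x^+)\ge\eta(f(x)-f^{\min})$ for some $\eta>0$. As $x$ tends to a spurious point, the left side tends to zero and the right side does not. That assumption therefore fails whenever a spurious point exists.

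## 3. Multilevel BPGD below the threshold

### 3.1. Two-level BPGD

#### 3.1.1. Coarse model

Let $P\in\mathbb R_+^{n\times n_H}$ have no zero column and row sums at most one. Define
$$S_j=\{t:P_{tj}>0\},\qquad J_i=\{j:P_{ij}>0\},\qquad s_j(x)=\min_{t\in S_j}x_t.$$
We call $S_j$ the stencil of $j$. Note that $Ps(x)\le x$.

For $\|P\|_\infty=1$, the coarse constraint in [6] is $w\ge Rx-s(x)$, where $R$ is the restriction. The coarse reference function is $\varphi$ applied to the slack $v=w-Rx+s(x)$. We use $v$ as the coarse variable, so the coarse iteration starts at $s(x)$.

**Assumption B.** For each positive $x\in K$ there is a differentiable coarse model $\psi_x$ on $\mathbb R^{n_H}_{++}$ with the following properties.

1. The coarse BPGD steps are well defined, and $\nabla\psi_x(s(x))=P^\top\nabla f(x)$.
2. As $v-s(x)\to0$, we have $\nabla\psi_x(v)-\nabla\psi_x(s(x))\to0$ uniformly in $x$.

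**Remark 3.1.** Part 2 holds for the *Galerkin model* $\psi_x(v)=f(x+P(v-s(x)))$. It holds for the linearly corrected coarse objectives $f_H$ of [6] if $f_H$ is $C^1$ near $RK$.

A prolongation with $\|P\|_\infty=\nu\ne1$ is normalized by dividing it by $\nu$ and multiplying the coarse variable by $\nu$. This multiplies $\tau_H$ by $\nu$ for $p=1$ and leaves it unchanged for $p=2$.

**Algorithm 1 (Two-level BPGD [6]).** Fix $M\in\mathbb N$. For $k=0,1,\dots$:

1. Choose $m_k\in\{0,\dots,M\}$. Take $m_k$ BPGD steps of size $\tau_H$ on $\psi_{x^k}$ from $s(x^k)$, ending at $v^k$.
2. Choose $\alpha_k\in[0,1]$ such that $z^k=x^k+\alpha_kP(v^k-s(x^k))$ satisfies $f(z^k)\le f(x^k)$.
3. Set $x^{k+1}=(z^k)^+$.

The choices of $m_k$ and $\alpha_k$ are otherwise arbitrary, so every coarse correction condition and every monotone line search is covered. All iterates are positive and lie in $K$. Assumptions A and B are in force throughout this section.

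#### 3.1.2. Coarse load

The *load* of iteration $k$ and the *asymptotic load* of a run are
$$c_k=\frac{m_k\tau_H}{\tau},\qquad \bar c=\inf_{N\ge1}\ \limsup_{k\to\infty}\frac1N\sum_{r=k}^{k+N-1}c_r.$$
Thus for every $c>\bar c$ there is an $N$ such that all late windows of $N$ iterations have mean load at most $c$.

The thresholds are the reciprocals of two constants. The first is
$$\Gamma_1(P)=\max_j\ \max_{i\in S_j}\ \sum_{t\ne i}P_{tj}.\tag{3.1}$$
For the second, let $\omega(a)=\max_{0\le r\le a}r(1-r)$. This equals $a(1-a)$ for $a\le\frac12$ and $\frac14$ otherwise. Put
$$\Gamma_2(P)=\sup\Big\{\frac{\sum_{t\ne i}\omega((Pa)_t)}{\|a\|_2^2}:\ i\in[n],\ a\ge0,\ \operatorname{supp}a\subseteq J_i,\ (Pa)_i\ge1\Big\}.\tag{3.2}$$

#### 3.1.3. Limiting behavior

**Lemma 3.2 (One cycle).** *Let an iteration with load $c$ and damping $\alpha$ map a positive $x\in K$ to $\hat x$. Put $g=\nabla f(x)$, $G=P^\top g$, $s=s(x)$ and $\Delta=(y(\hat x)-y(x))/\tau$. The following holds as $x\odot g\to0$, uniformly in $x$ and in the choices made. We have $\hat x-x\to0$. For $p=1$,*
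$$\Delta_t=g_t-\frac1\tau\ln\Big(1+\sum_jq_{tj}\big(e^{-\tau cG_j}-1\big)\Big)+o(1),\qquad q_{tj}=\alpha P_{tj}\frac{s_j}{x_t}.\tag{3.3}$$
*For $p=2$, we have $\hat x_t/x_t\to1$ and*
$$\Delta_t=g_t+\alpha c\sum_jP_{tj}\Big(\frac{s_j}{x_t}\Big)^2G_j+o(1).\tag{3.4}$$

*Proof.* We have $|s_jG_j|\le\sum_tP_{tj}x_t|g_t|\to0$. A BPGD step from a bounded point $v$ with bounded gradient $h$ has vanishing length if $v\odot h\to0$. By Assumption B and induction over the at most $M$ coarse steps, every coarse iterate is $s+o(1)$ and every coarse gradient is $G+o(1)$. The last coarse iterate therefore satisfies $y(v)=y(s)+\tau cG+o(1)$.

The corrected point is $z=x+o(1)$. Hence $\hat x=x+o(1)$ and $y(\hat x)=y(z)+\tau g+o(1)$.

For $p=1$, insert $v_j/s_j=e^{-\tau cG_j}+o(1)$ into
$$\frac{z_t}{x_t}=1+\sum_jq_{tj}\Big(\frac{v_j}{s_j}-1\Big).\tag{3.5}$$
Since $\sum_jq_{tj}\le1$, this is a convex combination of numbers bounded away from zero, and (3.3) follows.

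For $p=2$, we have $v_j/s_j\to1$. So (3.5) gives $z_t/x_t\to1$, and then $\hat x_t/x_t\to1$. Moreover $s_j-v_j=s_j^2(\tau cG_j+o(1))$. Substituting into $1/z_t-1/x_t=(x_t-z_t)/(x_tz_t)$ gives (3.4). ∎

The next result holds at every load. The argument for convergence of the gradients is borrowed from the analysis of affine scaling on convex problems, see [16].

**Proposition 3.3 (Dichotomy).** *The limit $g=\lim_k\nabla f(x^k)$ exists, $x^k\odot g\to0$ and $x^{k+1}-x^k\to0$. If $g\ge0$, all cluster points are minimizers and $f(x^k)-f^{\min}=O(1/k)$. Otherwise all cluster points are spurious.*

*Proof.* Lemma 2.2 gives $z^k\odot\nabla f(z^k)\to0$. Hence $x^{k+1}-z^k\to0$ and $x^k\odot\nabla f(x^k)\to0$. By Lemma 3.2, $x^{k+1}-x^k\to0$, so the set $\Omega$ of cluster points is compact and connected. On $\Omega$, the function $f$ is constant and $x\odot\nabla f(x)=0$.

Let $x,x'\in\Omega$ have the same support. The function $f-\langle\nabla f(x),\cdot\rangle$ is minimized over the orthant at $x$, and it has the same value at $x'$. Optimality at $x'$ gives $\nabla f(x')\ge\nabla f(x)$, and by symmetry the two gradients are equal. Thus the continuous map $\nabla f$ takes finitely many values on $\Omega$, so it is constant there. This proves everything except the rate.

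Let $g\ge0$. For all large $k$ there is a minimizer $x^*$, depending on $k$, with
$$\sum_t\frac{(z^k_t-x^*_t)^2}{(z_t^k)^p}\le n+1.$$
Otherwise a violating subsequence would converge to a minimizer $x^*$. Along it the terms with $x_t^*>0$ vanish and the others are eventually at most one, a contradiction.

Put $\varepsilon_k=f(z^k)-f^{\min}\le\langle\nabla f(z^k),z^k-x^*\rangle$. Cauchy–Schwarz and Lemma 2.2 give $\kappa\varepsilon_k^2\le(n+1)(\varepsilon_k-\varepsilon_{k+1})$ for large $k$. Hence $f(x^{k+1})-f^{\min}\le\varepsilon_k=O(1/k)$. ∎

The rate is asymptotic: the constant in $O(1/k)$ depends on the run.

#### 3.1.4. Convergence

For the log-barrier we need a maximum principle.

**Lemma 3.4.** *Let $B\ge0$ be a square matrix. Suppose that for no $\lambda\in[0,1]$ does $E+\lambda BE=\mathbb 1$ have a nonnegative solution with a zero entry. Then $E+BE=\mathbb 1$ has exactly one solution, and it is positive.*

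*Proof.* Consider the set of $\lambda\in[0,1]$ admitting a nonnegative solution. It contains $0$. It is closed, because nonnegative solutions satisfy $E\le\mathbb 1$.

For $\lambda$ in this set the nonnegative solution is positive. Also $\mathrm{Id}+\lambda B$ is invertible, since otherwise moving along a kernel vector would produce a nonnegative solution with a zero entry. The set is therefore open in $[0,1]$, and so it contains $1$. ∎

We can now prove the positive half of our main result.

**Theorem 3.5.** *If $\bar c\,\Gamma_p(P)<1$, then every cluster point of Algorithm 1 solves (1.1), and $f(x^k)-f^{\min}=O(1/k)$.*

Fix $c>\bar c$ with $c\Gamma_p<1$. Let $g$ be the limit gradient and $G=P^\top g$. By Proposition 3.3 it suffices to prove $g\ge0$. Formulas (3.3) and (3.4) hold along the run with these fixed $g$ and $G$. In particular the increments $\Delta^k$ are bounded.

*Proof for the negative entropy.* We pass to a fluid limit, a device from queueing theory [5].

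**Step 1: the limit.** Along a subsequence $T\to\infty$, the functions $\theta\mapsto y(x^{\lfloor T\theta\rfloor})/(\tau T)$ converge uniformly on $[0,1]$ to a Lipschitz function $Y$ with $Y(0)=0$. Since $K$ is bounded, $Y\ge0$.

Call $j\in J_t$ *active* for $t$ at time $\theta$ if $Y_t(\theta)=\max_{u\in S_j}Y_u(\theta)$. If $j$ is not active, then $s_j(x^k)/x_t^k\to0$ uniformly for $k/T$ near $\theta$. For such $k$, the argument of the logarithm in (3.3) is, up to $o(1)$, a convex combination of $1$ and the numbers $e^{-\tau c_kG_j}$ with $j$ active. Summing (3.3) over $k\in[T\theta,T(\theta+h)]$, and letting first $T\to\infty$ and then $h\to0$, gives almost everywhere
$$-c\max_{j\text{ active}}[-G_j]_+\ \le\ \dot Y_t-g_t\ \le\ c\max_{j\text{ active}}[G_j]_+.\tag{3.6}$$

Suppose that $W=\{t:g_t<0\}$ is nonempty. Put
$$\mu=\min_{t\in W}Y_t,\qquad\Lambda=\operatorname{ess\,sup}\dot\mu\ge0,\qquad\gamma_0=\min_{t\in W}|g_t|>0.$$

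**Step 2: if $Y_t(\theta)<\mu(\theta)$, then $g_t\le\Lambda$.** Let $\theta'<\theta$ be the last earlier time at which $Y_t=\mu$. On $(\theta',\theta)$ no stencil active for $t$ meets $W$. Hence the active $G_j$ are nonnegative, and (3.6) gives $\dot Y_t\ge g_t$. Therefore
$$g_t(\theta-\theta')\le Y_t(\theta)-Y_t(\theta')\le\mu(\theta)-\mu(\theta')\le\Lambda(\theta-\theta').$$

**Step 3: nodes with $Y_t=\mu$.** Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Given $\eta>0$, we can thus choose $\theta$ at which (3.6) holds, $\lambda=\dot\mu(\theta)$ lies in $(\Lambda-\eta,\Lambda]$, and $\dot Y_t(\theta)=\lambda$ whenever $Y_t(\theta)=\mu(\theta)$.

Call these nodes *tied*. Let $i$ be a tied node with smallest $g_i$, and put $\gamma=-g_i\ge\gamma_0$. Every stencil active for a tied node lies in $F=\{t:Y_t(\theta)\le\mu(\theta)\}$, and $g\ge-\gamma$ on $F$.

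If $t$ is tied and $g_t\ge0$, each $j$ active for $t$ has $G_j\ge-\Gamma_1\gamma$. By (3.6),
$$g_t\le\lambda+c\Gamma_1\gamma\le\Lambda+\gamma.$$
Together with Step 2, this shows $g\le\Lambda+\gamma$ on $F$. Each $j$ active for $i$ therefore has $G_j\le\Gamma_1(\Lambda+\gamma)$, and (3.6) gives
$$\Lambda-\eta+\gamma<\lambda-g_i\le c\Gamma_1(\Lambda+\gamma).$$
Thus $(1-c\Gamma_1)\gamma_0<\eta$, which is false for small $\eta$. ∎

*Proof for the log-barrier.* Let $I=\{t:g_t\ne0\}$, which we may assume nonempty. Write $\gamma_k=\alpha_kc_k$ and $s^k=s(x^k)$. For $t\in I$ we have $x_t^k\to0$, so
$$x_t^k-x_t^{k+1}=\tau(x_t^k)^2(\Delta_t^k+o(1)),\qquad\ln\frac{x_t^k}{x_t^{k+1}}=\tau x_t^k(\Delta_t^k+o(1)).\tag{3.7}$$

**Step 1: the coordinates in $I$ decay like $1/k$ on average.** Since $\Delta^k$ is bounded, $1/x_t^k=O(k)$. For the reverse bound put $V_k=\langle g,x^k\rangle$, which tends to zero. By (3.4) and (3.7), there are $\kappa_1,\kappa_2>0$ such that for large $k$
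$$V_k-V_{k+1}=\tau\sum_{t\in I}(x_t^k)^2(g_t^2+o(1))+\tau\gamma_k\sum_j(s_j^k)^2G_j^2\ \ge\ \kappa_1\sum_{t\in I}(x_t^k)^2\ \ge\ \kappa_2V_k^2.$$
Hence $V_k$ is eventually positive, $V_k=O(1/k)$, and
$$\sum_{r\ge k}\sum_{t\in I}(x_t^r)^2=O(1/k).$$
It follows that every interval $[k,2k]$ contains a $T$ with $x_t^T=O(1/T)$ for all $t\in I$. By Cauchy–Schwarz, also $\sum_{r=k}^{2k}x_t^r=O(1)$. Along a sequence $T\to\infty$ we thus have
$$-\ln x_t^T=\ln T+O(1),\qquad\sum_{k<T}x_t^k\asymp\ln T\qquad(t\in I).\tag{3.8}$$

**Step 2: logarithmic averages.** Write $\mathbb M[h_k]=\lim_T\frac\tau{\ln T}\sum_{k<T}h_k$. Pass to a subsequence along which
$$\xi_t=\mathbb M[x_t^k]\in(0,\infty),\qquad\eta_j=\mathbb M[\gamma_ks_j^k],\qquad\zeta_{tj}=\mathbb M[\gamma_k(s_j^k)^2/x_t^k]$$
exist for all $t\in I$ and $j\in J_t$. Clearly $\zeta_{tj}\le\eta_j$.

Since $x_t^{k+1}/x_t^k\to1$, splitting the sum into windows of fixed length shows that the upper average of $\gamma_kx_t^k$ is at most $c\xi_t$. Cauchy–Schwarz then gives $\eta_j^2\le c\xi_t\zeta_{tj}$.

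Define matrices with rows indexed by $I$ by
$$Q_{tj}=P_{tj}\frac{\eta_j}{c\xi_t},\qquad\tilde Q_{tj}=P_{tj}\frac{\zeta_{tj}}{\eta_j},$$
where both entries are zero if $P_{tj}=0$ or $\eta_j=0$. The two inequalities above say that
$$0\le Q_{tj}\le\tilde Q_{tj}\le P_{tj}.\tag{3.9}$$
Sum the second identity in (3.7) over $k<T$ and divide by $\ln T$. By (3.4) and (3.8),
$$1=\xi_tg_t+\sum_jP_{tj}\zeta_{tj}G_j.$$
For the vector $E=(\xi_tg_t)_{t\in I}$, this reads $E+c\tilde QQ^\top E=\mathbb 1$.

**Step 3: positivity.** We check the hypothesis of Lemma 3.4 for $B=c\tilde QQ^\top$. Suppose $E'\ge0$ solves $E'+\lambda BE'=\mathbb 1$ with $\lambda\in[0,1]$ and $E_i'=0$. Let $a$ be the vector $\lambda cQ^\top E'$ with its entries outside $J_i$ set to zero. By (3.9),
$$(Pa)_i\ge(\tilde Qa)_i=1,\qquad0\le E'_t\le1-(Qa)_t.$$
Consequently
$$\|a\|_2^2=\lambda c\langle Qa,E'\rangle\le c\sum_{t\in I\setminus\{i\}}(Qa)_t\big(1-(Qa)_t\big)\le c\sum_{t\ne i}\omega((Pa)_t)\le c\Gamma_2\|a\|_2^2.$$
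This is impossible, since $a\neq0$ and $c\Gamma_2<1$. Lemma 3.4 gives $E>0$, so $g>0$ on $I$. ∎

### 3.2. Multilevel BPGD

For $\ell\in[\mathcal L]$, let $P_\ell$ prolong from level $\ell$ to level $\ell-1$ and satisfy the conditions imposed on $P$. Put $\Pi_\ell=P_1\cdots P_\ell$.

The V-cycle of [6] enters level $\ell$ at the slack of the current iterate on level $\ell-1$, with a model coherent with the model on that level. It takes BPGD steps of size $\tau_\ell$, may add a correction from level $\ell+1$ damped by a factor in $[0,1]$, and may take further BPGD steps. The finest level proceeds as in Algorithm 1.

We impose Assumption B uniformly on all models. Let $m_{\ell,k}\le M$ be the total number of steps on level $\ell$ in cycle $k$. Put $c_{\ell,k}=m_{\ell,k}\tau_\ell/\tau$ and define $\bar c_\ell$ as before.

**Theorem 3.6.** *If $\sum_\ell\bar c_\ell\,\Gamma_1(\Pi_\ell)<1$, then the conclusions of Theorem 3.5 hold for the V-cycle, for both reference functions.*

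*Proof.* For a node $j$ on level $\ell$, define $S_j$, $s_j$ and $G_j$ from $\Pi_\ell$. Apply the induction in Lemma 3.2 down the levels and back up. As $x\odot\nabla f(x)\to0$, all steps and corrections vanish, and every model gradient at node $j$ is $G_j+o(1)$. Proposition 3.3 therefore holds with the same proof. Every correction has the form (3.5).

Choose $c_\ell>\bar c_\ell$ with $\sum_\ell c_\ell\Gamma_1(\Pi_\ell)<1$.

Let $p=1$. Each step and each correction multiplies an entry by a factor bounded above and away from zero. So all values taken at node $j$ are comparable to $s_j$. Unrolling (3.5) expresses $z_t/x_t$ as a convex combination of $1$ and the numbers
$$\exp\Big(-\tau\sum_{\ell\le r}c_{\ell,k}G_{j_\ell}+o(1)\Big),\qquad t\in S_{j_1}\subseteq\dots\subseteq S_{j_r},$$
where $j_\ell$ lies on level $\ell$. Such a chain has weight $O(s_{j_r}/x_t)$. In the fluid limit it contributes only if $j_r$ is active for $t$, and then all its nodes are active. Hence (3.6) holds with each bound replaced by the sum of the corresponding bounds over the levels. Steps 2 and 3 apply with $\sum_\ell c_\ell\Gamma_1(\Pi_\ell)$ in place of $c\Gamma_1$.

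Let $p=2$. Now all these factors are $1+o(1)$. A step on level $\ell$ thus changes entry $j$ by $-\tau_\ell s_j^2(G_j+o(1))$. This change reaches the finest level through $\Pi_\ell$ and the product of the damping factors. So (3.4) holds with one sum for each level, with coefficient $\gamma_{\ell,k}\in[0,c_{\ell,k}]$.

Steps 1 and 2 then give $E+BE=\mathbb 1$, where
$$B=\sum_\ell c_\ell\tilde Q_\ell Q_\ell^\top,\qquad0\le Q_\ell\le\tilde Q_\ell\le\Pi_\ell\ \text{ on the rows in }I.$$
The off-diagonal row sums of $B$ are at most $\sum_\ell c_\ell\Gamma_1(\Pi_\ell)<1$. A nonnegative solution of $E'+\lambda BE'=\mathbb 1$ satisfies $E'\le\mathbb 1$, so it cannot have a zero entry. Lemma 3.4 gives $E>0$. ∎

### 3.3. Two safeguards

The first safeguard is part of the coarse correction condition in [6].

**Corollary 3.7 (Bregman distance test).** *Suppose that, after the first correction, a correction is started at $x^k$ only if $D_\varphi(x^k,\tilde x)\ge\epsilon_x>0$, where $\tilde x$ is the iterate at which the previous one was started. Then the conclusions of Theorem 3.5 hold for the V-cycle, for every $M$ and $\mathcal L$.*

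*Proof.* Fix $r$. For $p=2$, we have $x_t^{k+r}/x_t^k\to1$. For $p=1$, we have $x^{k+r}-x^k\to0$ while $y(x^{k+r})-y(x^k)$ is bounded. In both cases $D_\varphi(x^{k+r},x^k)\to0$.

So either there are finitely many corrections or the gaps between them tend to infinity. Thus all $\bar c_\ell$ vanish, and Theorem 3.6 applies. ∎

This test works by making corrections rare. The second safeguard allows a correction in every iteration. It adapts the active-set idea of [3] and the truncated prolongations of [10], and gives an instance of the benefit from adaptive transfer operators conjectured in [6].

**Proposition 3.8 (Truncation).** *In iteration $k$ of Algorithm 1, set to zero the rows $t$ of $P$ with $x_t^k<\partial_tf(x^k)$, and delete zero columns. Use the resulting matrix $P^k$ for the slack, the coarse model and the correction. Then the conclusions of Theorem 3.5 hold at every load.*

*Proof.* Only finitely many matrices occur, so Lemma 3.2 and Proposition 3.3 remain valid. If $g_t>0$, then $x_t^k\to0$, and row $t$ is eventually zero. Hence $(P^k)^\top g\le0$ for large $k$.

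By (3.3) or (3.4), $\Delta_t^k\le g_t+o(1)$ for every $t$. A negative $g_t$ would give $y(x^k)_t\to-\infty$, which is impossible on the bounded set $K$. ∎

### 3.4. Examples of transfer operators

*Aggregation* partitions the fine nodes into blocks of size $\sigma\ge2$. The columns of $P$ are the indicator vectors of the blocks.

For *$d$-linear interpolation*, the fine grid is $\{1,\dots,2r+1\}^d$ with $r\ge2$. The coarse nodes are the points with even coordinates, and
$$P_{tj}=\prod_{\nu=1}^d\big[1-\tfrac12|t_\nu-j_\nu|\big]_+.$$
Up to normalization, the cases $d=1,2$ are the operators of [6].

**Proposition 3.9.** *For aggregation, $\Gamma_1=\sigma-1$ and $\Gamma_2=(\sigma-1)/4$. For $d$-linear interpolation,*
$$\Gamma_1=2^d-2^{-d},\qquad\Gamma_2=2^d-(3/2)^d.$$

The proof is in Appendix A.

## 4. Jamming in image reconstruction

We now correct in every iteration with a constant load and use neither safeguard.

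### 4.1. Sharpness of the thresholds

Let $P$ be one of the operators of Section 3.4. Choose a node $i$ as follows.

- For aggregation, take any node.
- For interpolation and $p=1$, take the center of a coarse cell, so that $|J_i|=2^d$.
- For interpolation and $p=2$, take a coarse node.

In all cases row $i$ of $P$ sums to one. Let $\mathcal N=\bigcup_{j\in J_i}S_j\setminus\{i\}$.

Fix a set $Z\supseteq\mathcal N\cup\{i\}$, and put $\mathcal U=Z\setminus(\mathcal N\cup\{i\})$. We require that every stencil $S_j$ with $j\notin J_i$ that meets $\mathcal N$ also meets $\mathcal U$. For aggregation this is automatic. For interpolation it holds if $Z$ contains all nodes within distance three of $i$ in the maximum norm, because a coarse node lies in no stencil but its own.

**Theorem 4.1.** *Let $c\,\Gamma_p(P)>1$. There is a nonempty open cone $\mathcal G\subset\mathbb R^Z$ of vectors with $g_i<0$, independent of $f$ and $\tau$, with the following property.*

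*Let Assumptions A and B hold. Let $\bar x$ have zero set $Z$, satisfy $f(\bar x)<\beta$ and $\nabla_Zf(\bar x)\in\mathcal G$, and be the unique minimizer of $f$ on the face $\{x_Z=0\}$. Suppose that near $\bar x$ the undamped correction with load $c$ does not increase $f$. Then Algorithm 1 with $c_k=c$ and $\alpha_k=1$ converges to the spurious point $\bar x$ from a nonempty open set of starting points.*

*Proof.* Extend vectors in $\mathbb R^Z$ by zero and write $G=P^\top g$. When describing the iteration we take $g=\nabla f(\bar x)$, which vanishes off $Z$. The compact sets
$$K_\eta=\{x\in K:\ f(x)\le f(\bar x)+\eta,\ x_Z\le\eta\mathbb 1\}$$
shrink to $\{\bar x\}$ as $\eta\to0$. So (3.3) and (3.4) hold on $K_\eta$ with this $g$, up to errors that vanish with $\eta$.

We construct $\mathcal G$ and a nonempty open set $\mathcal R\subset\mathbb R^n_{++}$, defined by homogeneous inequalities in $x_Z$. For small $\eta$, a cycle will map $\mathcal R\cap K_\eta$ into $\mathcal R$, with $\Delta_t$ bounded below by a positive constant on $Z$.

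**Negative entropy.** Define $\mathcal G$ by
$$g_i<0,\qquad0<g_t<g_i+cG_j,\qquad g_i+cG_j<g_u\qquad(t\in\mathcal N,\ j\in J_i,\ u\in\mathcal U).$$
These conditions imply $G\ge0$. To satisfy them, take $g_i=-\delta$, $g=1$ on $\mathcal N$ and $g$ large on $\mathcal U$. Then $G_j=\Gamma_1-\delta P_{ij}$ for $j\in J_i$, so a small $\delta>0$ works.

For $\rho\in(0,1)$, let $\mathcal R$ be defined by $x_i<\rho x_t$ for $t\in\mathcal N$ and $x_u<x_i$ for $u\in\mathcal U$. On $\mathcal R$ we have $s_j=x_i$ for $j\in J_i$, so $\sum_jq_{ij}=1$. Every stencil containing a node $t\in\mathcal N$ contains $i$ or meets $\mathcal U$, so $\sum_jq_{tj}\le\rho$. Up to vanishing errors, (3.3) gives
$$g_t\le\Delta_t\le g_t-\tau^{-1}\ln(1-\rho),\qquad\Delta_u\ge g_u,$$
$$g_i+c\min_{j\in J_i}G_j\le\Delta_i\le g_i+c\max_{j\in J_i}G_j.$$
For small $\rho$ and $\eta$ we obtain $0<\Delta_t<\Delta_i<\Delta_u$ with uniform margins. This preserves $\mathcal R$.

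**Log-barrier.** Here $J_i=\{j\}$ and $P_{ij}=1$. Put $r=\frac12$ for aggregation and $r=1$ for interpolation, and let $\lambda=g_i+cG_j$. For a large constant $H$, define $\mathcal G$ by
$$g_i<0<\lambda,\qquad g_u>H\lambda\quad(u\in\mathcal U),\qquad g_t>0\quad(t\in\mathcal N),$$
together with
$$g_t+cr^2\Big(P_{tj}G_j+H^{-2}\sum_{j'\ne j}P_{tj'}G_{j'}\Big)<r\lambda\qquad(t\in\mathcal N).\tag{4.1}$$
Again $G\ge0$ on $\mathcal G$.

To see that $\mathcal G$ is nonempty, first take $g_i=0$ and $g_t=r(1-rP_{tj})$ on $\mathcal N$. Then $G_j$ equals $(\sigma-1)/4$ or $2^d-(3/2)^d$, respectively, so $\lambda=c\Gamma_2>1$. Put $g_u=2H\lambda$ on $\mathcal U$. The left side of (4.1) is
$$r\big(1+rP_{tj}(\lambda-1)\big)+O(1/H).$$
Since $rP_{tj}\le\frac12$, this is less than $r\lambda$ for large $H$. Finally make $g_i$ slightly negative.

Let $\mathcal R$ be defined by $x_i<rx_t$ for $t\in\mathcal N$ and $Hx_u<x_i$ for $u\in\mathcal U$. On $\mathcal R$ we have $s_j=x_i$. For $t\in\mathcal N$ we have $s_j/x_t<r$, and $s_{j'}/x_t<r/H$ for $j'\in J_t\setminus\{j\}$. Up to vanishing errors, (3.4) gives $\Delta_i=\lambda$ and $\Delta_u\ge g_u$, while $\Delta_t$ lies between $g_t$ and the left side of (4.1).

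For small $\eta$ we obtain $0<\Delta_t<r\Delta_i$ and $\Delta_u>H\Delta_i$ with uniform margins. This preserves the inequalities $y_t<ry_i$ and $y_u>Hy_i$, which define $\mathcal R$.

**Convergence to $\bar x$.** Both $f$ and $x_Z$ decrease in each cycle, so $\mathcal R\cap K_\eta$ is invariant and $x_Z^k\to0$. This set has nonempty interior because $\bar x\in\overline{\mathcal R}$. For small $\eta$, every cluster point is positive off $Z$. By Proposition 3.3 it minimizes $f$ on the face $\{x_Z=0\}$, so it equals $\bar x$. ∎

**Remark 4.2.** An Armijo line search does not change the threshold. Take $Z=[n]$, $g\in\mathcal G$ and $f(x)=\langle g,x\rangle+h(x_i)$. Here $h$ is smooth and convex, vanishes near zero, and is eventually affine with slope greater than $|g_i|$. Then Assumption A holds and $f$ is linear near $\bar x=0$. With the Galerkin model, the full correction passes every Armijo test there.

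The test $\|P^\top\nabla f\|\ge\kappa'\|\nabla f\|\ge\epsilon$ with small constants does not help either, since both norms have positive limits.

### 4.2. Deconvolution and SMART

Jamming also occurs for the data terms of Remark 2.1, with an exact coarse model and arbitrarily little noise. We use the following notation.

| | $f(x)$ | $L$ | $L_H$ |
|---|---|---|---|
| $p=1$ (SMART) | $\mathrm{KL}(Ax,b)$ | $\Vert A\Vert_1$ | $\Vert AP\Vert_1$ |
| $p=2$ (Poisson) | $\mathrm{KL}(b,Ax)$ | $\Vert b\Vert_1$ | $\Vert b\Vert_1$ |

**Corollary 4.3.** *Let $c\,\Gamma_p(P)>1$. Let $A\ge0$ be injective, and let $x^\dagger\ge0$ have zero set $Z$ and satisfy $Ax^\dagger>0$. Every neighborhood of $Ax^\dagger$ contains a nonempty open set of data $b$ with the following property.*

*Run Algorithm 1 with the Galerkin model, $\alpha_k=1$, $\tau\le1/L$, $\tau_H\le1/L_H$ and $c_k=c$. Then it converges to a non-optimal point from a nonempty open set of starting points.*

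*Proof.* The Galerkin model is the same data term with $Ax$ replaced by $APv+A(x-Ps(x))$. The second summand is nonnegative and only decreases the Hessian. So the model is $L_H$-smooth relative to $\varphi$. It is also bounded below, so the coarse steps are well defined and do not increase it. Hence $f(z^k)\le f(x^k)$ for $\alpha_k=1$.

Choose $g\in\mathcal G$, extended by zero, and $w$ with $A^\top w=g$. For small $\varepsilon>0$ put
$$b=Ax^\dagger\odot e^{-\varepsilon w}\quad(p=1),\qquad b=Ax^\dagger\odot(\mathbb 1-\varepsilon w)\quad(p=2).$$
Then $\nabla f(x^\dagger)=\varepsilon g$. The Hessian is positive definite, so $x^\dagger$ is the unique minimizer on its face. Since $f(x^\dagger)\to0$ as $\varepsilon\to0$, we can choose $f(x^\dagger)<\beta<\min_rb_r$. Theorem 4.1 applies.

By the implicit function theorem, the minimizer on the face and its gradient depend continuously on $b$. Since $\mathcal G$ is open, the hypotheses persist for nearby data. ∎

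The corollary covers every untruncated Gaussian blur matrix and, for bilinear interpolation, every nonzero image with a suitably aligned black $7\times7$ patch.

Consider interpolation with the usual step sizes $\tau=1/L$ and $\tau_H=1/L_H$.

- For SMART with equal column sums of $A$, we have $c\Gamma_1=m(1-4^{-d})$. Under Assumption A, one coarse step per cycle always converges, and two can jam.
- For Poisson data, $c=m$ and $\Gamma_2\ge7/4$ when $d\ge2$. One coarse step per cycle can already jam.

### 4.3. V-cycles started from the constant image

The starting points above lie near a spurious point. The last example starts from $\frac12\mathbb 1$, the initialization of the reconstruction experiments in [6]. It also shows that Theorem 3.6 is sharp up to a factor of at most $8$, for any number of levels.

**Theorem 4.4.** *Use $d$-linear interpolation between $\mathcal L+1$ nested periodic dyadic grids, with constant loads $c_\ell$. Put $\Sigma=\sum_\ell2^{d\ell}c_\ell$.*

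1. *If $\Sigma\le1$, the conclusions of Theorem 3.5 hold under Assumptions A and B.*
2. *If $\Sigma>4^{p-1}/(1-2^{-d})$, there is a separable $f$ satisfying Assumption A for which the V-cycle with linear coarse models and undamped corrections converges from $\frac12\mathbb 1$ to a non-optimal point. All corrections pass the Armijo test with parameter $1/10$.*

*Proof.* The columns of $\Pi_\ell$ sum to $2^{d\ell}$, so $\Gamma_1(\Pi_\ell)<2^{d\ell}$. Part 1 follows from Theorem 3.6.

**The objective.** For part 2, put $\sigma=2^d$, so that $\Sigma(\sigma-1)/\sigma>4^{p-1}$. Let $W$ be one of the $\sigma$ parity classes of the fine grid. Fix a small $\delta\in(0,\frac12]$ and a smooth nondecreasing function $\chi$ equal to $-\delta$ on $[0,\frac12]$ and to $4$ on $[1,\infty)$. For $\theta\in(0,1]$, to be chosen last, let $h'(x)=\chi(x/\theta)$ and
$$f(x)=\varepsilon\Big(\sum_{t\in W}h(x_t)+\sum_{t\notin W}x_t\Big),\qquad\varepsilon=\frac1{\tau\max\chi'}.$$
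Since $x^ph''(x)\le\max\chi'$ and $f$ is coercive, Assumption A holds for every $\theta$. The origin is not a minimizer, because $h'(0)<0$.

**One cycle.** Suppose $x$ equals $v$ on $W$ and $w\ge v$ elsewhere, and put $\varrho=v/w$. Each stencil on level one gives total weight one to every parity class. Hence all coarse iterates are constant vectors. The model gradient on level $\ell$ is $\sigma^{\ell-1}G\mathbb 1$, where $G=\varepsilon(\sigma-1+h'(v))>0$.

Interpolation reproduces constants. The V-cycle therefore replaces $(v,w)$ by $(v',w')$, where
$$y(v')=y(v)+\tau a,\qquad w'=w-v+v',\qquad a=\frac{\Sigma G}\sigma\ge a_0:=\frac{\varepsilon\Sigma(\sigma-1-\delta)}\sigma.$$
Along this correction the slope of $f$ is negative and varies by a factor of at most $(\sigma+3)/(\sigma-1-\delta)\le10$. The coarse models are linear. This proves the claim about the Armijo test.

We have $0\le y(w')-y(w)\le\tau a\varrho^p$. For $p=1$ this follows from $1-\varrho+\varrho e^{-\tau a}\ge e^{-\varrho\tau a}$. For $p=2$ it follows from $1/w'-1/w=\tau a\,vv'/(ww')$ and $v'/w'\le\varrho$. Including the fine step, the dual increments divided by $\tau$ satisfy
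$$\Delta_v=a+\varepsilon h'(v'),\qquad\varepsilon\le\Delta_w\le\varepsilon+a\varrho^p.$$

**An invariant region.** For $p=1$, choose $\delta$ and $\rho>0$ so small that $a_0(1-\rho)>\varepsilon(1+\delta)$. Then $\varrho\le\rho$ implies $\Delta_v>\Delta_w$.

For $p=2$, put $\rho=\frac12$ and choose $\delta$ so small that $a_0>\varepsilon(4+2\delta)$. Then $\varrho\le\rho$ implies $\Delta_v>2\Delta_w$.

In both cases the region $\varrho\le\rho$ is invariant, and within it $v$ and $w$ tend to zero.

**Entering the region.** Run the recursion from $v=w=\frac12$ with $h'$ replaced by $4$. For $p=1$ we have $\Delta_v-\Delta_w\ge3\varepsilon$. For $p=2$ and $\varrho\in[\frac12,1]$ we have $\varrho\Delta_v-\Delta_w\ge\varepsilon$. In this case cycle $k$ lowers $\varrho$ by at least $\tau\varepsilon v^{k+1}$, and $1/v^k$ grows linearly.

In both cases $\varrho\le\rho$ after finitely many cycles. Choose $\theta$ below the value of $v$ at that time. The true iteration coincides with this recursion until then, and so converges to the origin. ∎

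**Remark 4.5.** The deconvolution experiments in [6] take ten steps on each of two coarse levels, with $\tau_\ell=1/\|b_\ell\|_1$. If $\|b_\ell\|_1\le\|b\|_1$, correcting in every iteration would give $\Sigma\ge200$, whereas part 2 applies above $16/3$. We do not claim that those runs jam. The comparison shows that with such parameters, a convergence guarantee for general convex objectives must rely on the coarse correction condition.

## 5. Conclusion

The amount of coarse work in ML-BPGD affects whether the method solves the problem at all. For the entropy and the log-barrier on the orthant, we found the exact two-level thresholds for aggregation and $d$-linear interpolation, and the V-cycle threshold up to an absolute factor. The Bregman distance test prevents jamming by making corrections rare, while truncation prevents it without limiting their frequency.

We have not decided the borderline case $\bar c\,\Gamma_p=1$ or the exact V-cycle threshold. Two-sided bounds and simplex constraints also remain open.

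## Appendix A. The constants of the transfer operators

*Proof of Proposition 3.9.* For aggregation, $\Gamma_1=\sigma-1$ is immediate, and
$$\Gamma_2=\sup_{a\ge1}(\sigma-1)\frac{\omega(a)}{a^2}=\frac{\sigma-1}4.$$

For interpolation, each column is the $d$-fold tensor product of $(\frac12,1,\frac12)$. Its sum is $2^d$, its smallest positive entry is $2^{-d}$, and its sum of squares is $(3/2)^d$. This gives $\Gamma_1$. Taking a coarse node $i$ and the corresponding unit vector $a$ in (3.2) gives $\Gamma_2\ge2^d-(3/2)^d$.

For the upper bound we may pass to the infinite lattice, since this only adds admissible vectors. Let $i$ have $e$ odd coordinates. Then $|J_i|=2^e$ and $P_{ij}=2^{-e}$ on $J_i$. An admissible $a$ thus has mean $\bar a\ge1$ on $J_i$.

The function $\Phi(a)=\sum_{t\ne i}\omega((Pa)_t)$ is concave and vanishes at zero. It is invariant under the coordinate reflections about $i$, which act transitively on $J_i$. Hence
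$$\Phi(a)\le\Phi(\bar a\mathbb 1_{J_i})\le\bar a\,\Phi(\mathbb 1_{J_i}),\qquad\|a\|_2^2\ge2^e\bar a^2.$$
So the quotient in (3.2) is at most $2^{-e}\Phi(\mathbb 1_{J_i})$.

The vector $V=P\mathbb 1_{J_i}$ is a tensor product of $e$ copies of $(\frac12,1,1,1,\frac12)$ and $d-e$ copies of $(\frac12,1,\frac12)$. Exactly $3^e$ of its entries equal one, including $V_i$, and all others are at most $\frac12$. Therefore
$$\Phi(\mathbb 1_{J_i})=\sum_tV_t(1-V_t)+\frac{3^e-1}4=4^e2^{d-e}-\Big(\frac72\Big)^e\Big(\frac32\Big)^{d-e}+\frac{3^e-1}4.$$
Using $e\le d$, we obtain
$$2^{-e}\Phi(\mathbb 1_{J_i})\le2^d-\Big(\frac32\Big)^d\Big[\Big(\frac76\Big)^e-\frac{1-3^{-e}}4\Big].$$
The bracket equals one for $e=0,1$ and exceeds $\frac{49}{36}-\frac14>1$ for $e\ge2$. ∎
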